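\documentclass{amsart}
\usepackage{amssymb}

\newcommand\ind[1]{\mathbf{1}_{\{#1\}}}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\renewcommand\Re{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\title[Reciprocity between losses and delays]{Reciprocity between losses and delays for intermittent AIMD connections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Flow control algorithm, Markov duality, Resolvent, Continued fraction, Nonlinear stochastic differential equation}

\begin{document}

\begin{abstract}
In the Graham--Robert model of intermittent connections, congestion acts through delays, which set the speed at which a window grows, and through losses. It is shown that, when this speed does not depend on the window and the loss rate is proportional to it, the two effects can be exchanged. For a connection opened with a null window under an arbitrary time-varying load, the number of losses on a time interval keeps the same law if time is reversed and the growth and loss coefficients are swapped. Among coefficients of product form, only these have this property. For the same coefficients and a constant load, the transient behavior is then computed: the resolvent is given by a series, and the mean window and the duration of the transfer of an exponential file, starting from a null window, by Fourier integrals with explicit densities. The exact rate of convergence to equilibrium of a permanent connection is identified from the zeros of an entire function. As applications, the fixed-point equation of the network is made explicit, and one class of file transfers at one node is shown to converge to equilibrium when the load acts only by discouraging arrivals, however strongly.
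\end{abstract}

\maketitle

\section{Introduction}

A connection in the Internet does not observe the load of the nodes it uses. It only experiences its two consequences: packets are delayed, and packets are lost. Under an AIMD algorithm (Additive Increase, Multiplicative Decrease) these are felt in very different ways. Delays slow down the continuous, deterministic growth of the window, whereas losses cut it by a factor $r$ at random instants.

Graham and Robert~\cite{GR10}, extending their study~\cite{GR09} of permanent connections, proposed a network model in which users alternate between ON and OFF periods, and proved a mean-field limit for it. In the limit, each ON period, or \emph{session}, is an AIMD process started afresh under a deterministic load which varies with time. Sessions end before reaching equilibrium, and even the stationary distributions of the network depend on their transient behavior. This leads to three questions.
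\begin{enumerate}
\item From the losses that it suffers, can a session tell a history of delays from a history of loss probabilities?
\item Can the transient behavior of a session be computed when the load is constant?
\item What follows for the network?
\end{enumerate}
The first does not seem to have been asked. The second is raised at the end of~\cite{GR10}, where an expression for the resolvent of a permanent connection is called for. They are studied here for the natural special form of the coefficients in~\cite{GR10}: a window $w$ grows at speed $a(t)$ and suffers losses at rate $\beta(t)w$.

For constant $a$ and $\beta$ the stationary law of this process is known, see Dumas \emph{et al.}~\cite{DGR}, and the equilibrium throughput of non-persistent flows was obtained by Baccelli and McDonald~\cite{BM} and Baccelli \emph{et al.}~\cite{BKM}. Transient moments were computed by L\"opker and van Leeuwaarden~\cite{LvL} and Ott and Kemperman~\cite{OK} for a loss rate which does \emph{not} depend on the window, in which case the moment equations are triangular. With the rate $\beta w$ each moment involves the next one, and Hespanha~\cite{Hes} resorts to truncations for ON-OFF flows. Convergence to equilibrium was studied by Chafa\"i \emph{et al.}~\cite{CMP} and Bardet \emph{et al.}~\cite{BCGMZ}; see also Ca\~nizo \emph{et al.}~\cite{CGY}. These works give bounds. For $a=\beta=1$ and $r=1/2$, \cite{BCGMZ} proves an exponential rate of about $0.08$ in total variation, while its simulations, in Wasserstein distance, suggest about $1.6$.

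The answer to Question~1 is negative, in a precise sense. For a connection started from a null window, the number of losses on $[0,T]$ has the same law under the two pairs of growth and loss coefficients
\[
(a(t),\beta(t))\qquad\text{and}\qquad(\beta(T-t),a(T-t))\,.
\]
This \emph{reciprocity} is exact, although the two processes have different paths. It differs from the time reversal of L\"opker and Palmowski~\cite{LP}, which produces upward jumps. Among coefficients of product form, it characterizes additive increase with proportional losses.

Under a constant load, the same symmetry between growth and losses gives a conserved quantity for the moment equations, and this answers Question~2. Everything is expressed through one explicit entire function $\Delta$. In suitable units, the time $\tau$ needed to send a file of exponential size, starting from a null window, satisfies
\[
\P(\tau>t)=C\int_\R\cos(\omega t)\,\frac{e^{-\omega^2/2}}{|\Delta(i\omega)|^2}\,d\omega
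\]
with an explicit constant $C$. A similar formula holds for the mean window of a permanent connection, whose exact rate of convergence in total variation is given by the rightmost non-zero zero of $\Delta$.

As for Question~3, for null initial windows and termination rates which are affine in the window, the fixed-point equation of~\cite{GR10} is written in terms of a continued fraction. Moreover, the above formula shows that $\P(\tau>|t|)$ is a positive definite function. This yields convergence to equilibrium for the nonlinear process, with no smallness assumption, when there are one node and one class of file transfers and the load acts only on the arrival rate.

Section~\ref{secMod} describes the model. Section~\ref{secRec} proves reciprocity and its converse. Section~\ref{secTrans} is devoted to constant loads, and Section~\ref{secEqui} to the network.

\section{Markovian model for a session in the network}\label{secMod}

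\subsection{ON-OFF users, nonlinear limit process}

There are $J$ nodes and $K$ classes of users, in proportions $p_k$, and a matrix $(A_{jk})$ with non-negative entries. In the mean-field limit of~\cite{GR10}, a class $k$ user has a state $W_k(t)\in\R_+\cup\{-1\}$, where $-1$ stands for OFF, and the load vector is
\begin{equation}\label{load}
u_j(t)=\sum_{k=1}^KA_{jk}p_k\,\E\bigl(W_k(t)^+\bigr)\,,\qquad1\le j\le J\,.
\end{equation}
When the load vector is $u$, this user behaves as follows.
\begin{itemize}
\item If OFF, it opens a session at rate $\lambda_k(u)$, with an initial window of law $\alpha_k$.
\item If ON with window $w$, this window grows at speed $a_k(u)$ and jumps to $r_kw$ at rate $\beta_k(u)w$, where $0<r_k<1$.
\item The session ends at rate $\eta_k(u)+\nu_k(u)w$.
\end{itemize}
The last item covers the two examples of~\cite{GR10}: the constant service rate ($\nu_k=0$), and the linear service rate ($\eta_k=0$), which for constant $\nu_k$ models the transfer of a file of exponential size.

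\subsection{Sessions and their environments}

Since \eqref{load} is deterministic, a session opened at time $t_0$ feels the network only through functions of time, such as $a(t)=a_k(u(t_0+t))$ and $\beta(t)=\beta_k(u(t_0+t))$. The index $k$ is dropped until Section~\ref{secEqui}.

\begin{definition}
An \emph{environment} on $[0,T]$ is a pair $(a,\beta)$ of bounded, piecewise continuous, non-negative functions. Its \emph{reciprocal} is
\[
a^*(t)=\beta(T-t)\,,\qquad\beta^*(t)=a(T-t)\,.
\]
\end{definition}

Until the session ends, its window follows the stochastic differential equation
\begin{equation}\label{sde}
dV(t)=a(t)\,dt-(1-r)V(t-)\int\ind{0<v<\beta(t)V(t-)}\,\mathcal N(dv,dt)\,,
\end{equation}
where $\mathcal N$ is a Poisson point process on $\R_+^2$ with Lebesgue intensity. Let $N(t)$ be the number of jumps (losses) of $V$ up to time $t$, and
\[
H(t)=\int_0^t\beta(s)V(s)\,ds\,.
\]
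For constant $\beta$, this is proportional to the volume of data sent. The corresponding processes for the reciprocal environment are $V^*$, $N^*$ and $H^*$.

\subsection{Notations and conventions}

The notation $\E_w$, or $\E_\alpha$, indicates the value, or the law, of the initial window. For $0\le n\le\infty$ let $(x;r)_n=\prod_{0\le i<n}(1-xr^i)$. Euler's identities read
\begin{equation}\label{euler}
\sum_{j\ge0}\frac{x^j}{(r;r)_j}=\frac1{(x;r)_\infty}\quad(|x|<1)\,,
\qquad
\sum_{j\ge0}\frac{r^{j(j-1)/2}(-x)^j}{(r;r)_j}=(x;r)_\infty\,.
\end{equation}
For $0\le\zeta\le1$, the entire function
\[
D_\zeta(x)=\sum_{n\ge0}(\zeta;r)_n\frac{(-x)^n}{n!}
\]
satisfies $D_\zeta(0)=1$ and, by comparison of coefficients,
\begin{equation}\label{panto}
D_\zeta'(x)=\zeta D_\zeta(rx)-D_\zeta(x)\,.
\end{equation}

\section{Analysis of a session under a varying load}\label{secRec}

\subsection{Heuristic derivation of reciprocity}

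Consider the limit case $r=0$, with $V(0)=0$. Draw a Poisson family of intervals $[s,t]\subset[0,T]$ with intensity $a(s)\beta(t)\,ds\,dt$, and declare a loss at time $t$ when an interval ending at $t$ begins after the previous loss. This happens at rate $\beta(t)V(t)$, as it should. The rule is the greedy algorithm for interval scheduling, so that $N(T)$ is the largest number of pairwise disjoint intervals in the family. This number is unchanged by the reflection of $[0,T]$, which turns the environment into its reciprocal.

For $r>0$ the window remembers all past losses and this picture is lost. The conclusion nevertheless persists.

\subsection{Duality and reciprocity results}

The results of this section rest on the following duality relation. The interpolation in its proof is the usual one, see Ethier and Kurtz~\cite[Section~4.4]{EK}; the point is the choice of the function. For $z=0$ it is an exponential, as in the Laplace dualities studied by Foucart and Vidmar~\cite{FV}.

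\begin{proposition}\label{dual}
Let $0\le z\le1$, $\theta\ge0$, $\zeta=z/(1+\theta)$ and $D(x)=D_\zeta((1+\theta)x)$. For every environment on $[0,T]$ and all $w,y\ge0$,
\begin{equation}\label{eqdual}
\E_w\Bigl[z^{N(T)}e^{-\theta H(T)}D\bigl(yV(T)\bigr)\Bigr]
=\E_y\Bigl[z^{N^*(T)}e^{-\theta H^*(T)}D\bigl(wV^*(T)\bigr)\Bigr]\,.
\end{equation}
\end{proposition}

\begin{proof}
Take $V$ and $V^*$ independent, starting at $w$ and $y$. They are bounded on $[0,T]$ by a deterministic constant. Let $M(t)=z^{N(t)}e^{-\theta H(t)}$, define $M^*$ likewise, and set
\begin{align*}
\Phi(s,t)&=\E\bigl[M(s)M^*(t)\,D\bigl(V(s)V^*(t)\bigr)\bigr]\,,\\
\Psi(s,t)&=\E\bigl[M(s)M^*(t)\,V(s)\,D'\bigl(V(s)V^*(t)\bigr)\bigr]\,,\\
\Psi^*(s,t)&=\E\bigl[M(s)M^*(t)\,V^*(t)\,D'\bigl(V(s)V^*(t)\bigr)\bigr]\,.
\end{align*}
These functions are continuous on $[0,T]^2$, since there is almost surely no jump at a given time. Relation~\eqref{panto} gives $D'(x)=zD(rx)-(1+\theta)D(x)$. Hence, for fixed $v\ge0$, the drift of $M(s)D(vV(s))$ is
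\[
M\Bigl[av\,D'(vV)+\beta V\bigl(zD(rvV)-(1+\theta)D(vV)\bigr)\Bigr]
=M\,(av+\beta V)\,D'(vV)\,,
\]
and it is bounded. Conditioning on $V^*$, and then arguing symmetrically, one gets
\[
\partial_s\Phi=a(s)\Psi^*+\beta(s)\Psi\,,\qquad
\partial_t\Phi=a^*(t)\Psi+\beta^*(t)\Psi^*\,,
\]
in integrated form. The two right-hand sides agree for $t=T-s$. The Lipschitz function $s\mapsto\Phi(s,T-s)$ thus has a null derivative at all continuity points of the environment, and $\Phi(T,0)=\Phi(0,T)$. This is \eqref{eqdual}.
\end{proof}

\begin{theorem}\label{recip}
For every environment on $[0,T]$, if $V(0)=V^*(0)=0$ then the pairs $(N(T),H(T))$ and $(N^*(T),H^*(T))$ have the same law.
\end{theorem}

\begin{proof}
Take $w=y=0$ in \eqref{eqdual}. The resulting transforms, for $0\le z\le 1$ and $\theta\ge0$, determine the laws.
\end{proof}

For instance, a connection with varying speed $a(t)$ and loss coefficient $1$ suffers as many losses, in law, as a connection with speed $1$ and varying loss coefficient $a(T-t)$. The statement concerns one session in a given environment. It does not map a network to another one, since $V$ and $V^*$ create different loads.

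Relation~\eqref{eqdual} also describes the influence of the initial window.

\begin{corollary}\label{cm}
For every environment, $0\le z\le1$ and $\theta\ge0$, the function
$w\mapsto\E_w[z^{N(T)}e^{-\theta H(T)}]$
is the Laplace transform of a finite positive measure. In particular, if $\int e^{-yw}\alpha(dw)\le\int e^{-yw}\alpha'(dw)$ for all $y\ge0$, then
\[
\E_\alpha\bigl[e^{-\theta H(T)}\bigr]\le\E_{\alpha'}\bigl[e^{-\theta H(T)}\bigr]\,,
\qquad
\E_\alpha[H(T)]\ge\E_{\alpha'}[H(T)]\,.
\]
\end{corollary}

\begin{proof}
The case $\zeta=1$ is trivial. For $\zeta<1$, the first identity in \eqref{euler}, applied at $x=\zeta r^n$, gives
\[
D_\zeta(x)=(\zeta;r)_\infty\sum_{j\ge0}\frac{\zeta^j}{(r;r)_j}\,e^{-r^jx}\,.
\]
(The mixing law is of the kind studied by Bertoin and Yor~\cite{BY}.) It remains to take $y=0$ in \eqref{eqdual}. The last inequality follows by letting $\theta$ decrease to $0$ in $(1-e^{-\theta H(T)})/\theta$.
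\end{proof}

\subsection{A converse}

The model of~\cite{GR10} allows a general dependence on the window. Suppose that in the environment $(a,\beta)$ a window $w$ grows at speed $a(t)f(w)$ and jumps to $rw$ at rate $\beta(t)g(w)$.

\begin{theorem}
Let $f$ be positive, bounded and Lipschitz on $\R_+$, and $g$ be continuous, non-negative and not identically $0$. Starting from null windows, $N(T)$ and $N^*(T)$ have the same law for all environments if and only if $f$ is constant and $g(w)$ is proportional to $w$.
\end{theorem}

\begin{proof}
In \eqref{sde}, replacing $(a,\beta)$ by $(ca,\beta/c)$ multiplies $V$ by $c$ and preserves $N$. Sufficiency then follows from Theorem~\ref{recip}.

For necessity, let $\varphi$ solve $\varphi'=f(\varphi)$ with $\varphi(0)=0$; it is an increasing bijection of $\R_+$. For $A,B>0$, consider on $[0,2]$ the environment $a=A\mathbf 1_{[0,1)}$, $\beta=B\mathbf 1_{(1,2]}$. Its reciprocal is obtained by exchanging $A$ and $B$. Since
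\[
\P(N(2)=0)=e^{-Bg(\varphi(A))}
\]
must be symmetric, $g(\varphi(A))=cA$ for some $c>0$. With $x=cAB$ and $\varrho(A)=\varphi^{-1}(r\varphi(A))/A$, one then has
\[
\P(N(2)=1)=x\int_0^1e^{-xs-x\varrho(A)(1-s)}\,ds\,.
\]
This is strictly decreasing in $\varrho(A)$, so that symmetry forces $\varrho$ to be constant. As $\varphi'(0)>0$, the constant is $\varrho(0+)=r$. Thus $\varphi(rA)=r\varphi(A)$, and
$\varphi(A)=\lim_nr^{-n}\varphi(r^nA)=f(0)A$. Hence $f$ is constant and $g$ is linear.
\end{proof}

\section{Transient behavior under a constant load}\label{secTrans}

Let now $a>0$ and $\beta>0$ be constant, and let the session end at rate $\nu w$, with $\nu\ge0$. The rate $\eta$ will appear as the variable of a Laplace transform. Set
\begin{equation}\label{units}
\kappa=\beta+\nu\,,\qquad\zeta=\beta/\kappa\in(0,1]\,.
\end{equation}
Windows are measured in units of $\sqrt{a/\kappa}$ and time in units of $1/\sqrt{a\kappa}$, so that in the whole section $a=1$, $\beta=\zeta$ and $\nu=1-\zeta$. The value $\zeta=1$ corresponds to a permanent connection. The semigroup and the resolvent are
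\[
P_tf(w)=\E_w\Bigl[f(V(t))\,e^{-(1-\zeta)\int_0^tV(s)\,ds}\Bigr]\,,
\qquad
R_sf=\int_0^\infty e^{-st}P_tf\,dt\,.
\]

\subsection{The resolvent}

For $s\in\C$ let $h_s(x)=sx+x^2/2$ and
\[
v_s(x)=x\,e^{h_s(rx)-h_s(x)}=x\,e^{-(1-r)sx-(1-r^2)x^2/2}\,.
\]
For $0\le y\le w\le\infty$, define
\begin{equation}\label{Delta}
\Delta_s(y,w)=1+\sum_{n\ge1}(-\zeta)^n\int v_s(x_1)\cdots v_s(x_n)\,dx_1\cdots dx_n\,,
\qquad
\Delta(s)=\Delta_s(0,\infty)\,,
\end{equation}
where the integral is over $y<rx_1<x_1<rx_2<\dots<rx_n<x_n<w$. This is an alternating sum over the families of disjoint jump intervals $[rx,x]$ inside $(y,w)$. Since the $x_i$ are ordered,
\begin{equation}\label{bound}
|\Delta_s(y,w)-1|\le\exp\Bigl(\int_y^\infty|v_s(x)|\,dx\Bigr)-1\,.
\end{equation}
Hence $\Delta_s(y,w)$ is entire in $s$, is bounded uniformly in $y$, $w$ and $\Re s\ge-\sigma$ for every $\sigma$, and tends to $1$ as $y\to\infty$. Taking $\ell=(1-r)\sum x_i$ as a variable shows that $\Delta-1$ is the Laplace transform of a function which is integrable against every $e^{\sigma\ell}$. By the Riemann--Lebesgue lemma,
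\begin{equation}\label{RL}
\Delta(s)\to1\quad\text{as }|s|\to\infty\text{ with }\Re s\ge-\sigma\,,\text{ for every }\sigma\,.
\end{equation}

The next proposition is obtained by solving a Volterra equation. This is a classical method for processes without upward jumps; see L\"opker and Stadje~\cite{LS} for their hitting times.

\begin{proposition}\label{resolv}
If $\Re s>0$ then $\Delta(s)\neq0$ and, for every continuous function $f$ with polynomial growth,
\begin{equation}\label{eqres}
R_sf(w)=\int_0^\infty e^{h_s(w)-h_s(y)}
\biggl[\frac{\Delta_s(0,w)\,\Delta_s(y,\infty)}{\Delta(s)}-\ind{y<w}\Delta_s(y,w)\biggr]f(y)\,dy\,.
\end{equation}
\end{proposition}

\begin{proof}
Since $V(t)\le w+t$, the function $\phi=R_sf$ has polynomial growth. Decomposing at the first loss gives
\begin{equation}\label{first}
\phi(w)=\int_w^\infty e^{h_s(w)-h_s(y)}\bigl[f(y)+\zeta y\,\phi(ry)\bigr]\,dy\,,
\end{equation}
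so that $\phi$ is $C^1$ and
\begin{equation}\label{ode}
\phi'(w)=(s+w)\phi(w)-\zeta w\,\phi(rw)-f(w)\,.
\end{equation}
For any $s\in\C$, the Gronwall Lemma shows that a solution of \eqref{ode} is determined by $\phi(0)$.

Isolating $x_n$ in \eqref{Delta} gives
\[
\Delta_s(y,w)=1-\zeta\int_y^w\ind{rx>y}\,v_s(x)\,\Delta_s(y,rx)\,dx\,.
\]
Therefore $k(w,y)=\ind{y\le w}e^{h_s(w)-h_s(y)}\Delta_s(y,w)$ satisfies
\[
k(w,y)=1+\int_y^w\bigl[(s+x)k(x,y)-\zeta x\,k(rx,y)\bigr]\,dx\,,\qquad w\ge y\,.
\]
By the Fubini Theorem and uniqueness, for any $s\in\C$ the solutions of \eqref{ode} are
\begin{equation}\label{gensol}
\phi(w)=\phi(0)\,k(w,0)-\int_0^wk(w,y)f(y)\,dy\,.
\end{equation}
Multiplying by $e^{-h_s(w)}$ and letting $w\to\infty$, one gets for $\phi=R_sf$
\begin{equation}\label{atzero}
\Delta(s)\,R_sf(0)=\int_0^\infty e^{-h_s(y)}\Delta_s(y,\infty)f(y)\,dy\,.
\end{equation}
The right-hand side does not vanish for all $f$, because $\Delta_s(y,\infty)\to1$ as $y\to\infty$. Hence $\Delta(s)\ne0$, and \eqref{eqres} follows from \eqref{gensol} and \eqref{atzero}.
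\end{proof}

\subsection{Continued fraction and Fourier representation}

Let $m_n(t)$ be the value of $P_tf(0)$ for $f(w)=w^n$, and $\widehat m_n$ be its Laplace transform. Thus $m_0(t)=\P(\tau>t)$, where $\tau$ is the duration of a session opened with a null window. By \eqref{atzero},
\[
\widehat m_n(s)=\frac{q_n(s)}{\Delta(s)}\,,\qquad
q_n(s):=\int_0^\infty y^ne^{-h_s(y)}\Delta_s(y,\infty)\,dy\,.
\]
The $q_n$ are entire, real on $\R$, and bounded on $\{\Re s\ge0\}$. With $c_n=1-\zeta r^n$, the moment equations are $m_n'=nm_{n-1}-c_nm_{n+1}$. Taking Laplace transforms and continuing analytically,
\begin{equation}\label{rec}
sq_n(s)-nq_{n-1}(s)+c_nq_{n+1}(s)=\ind{n=0}\Delta(s)\,,\qquad n\ge0\,,\ s\in\C\,.
\end{equation}
Here growth lowers the index by one, losses raise it by one, and there is no diagonal term other than $s$. This is the structure behind Proposition~\ref{dual}, and it yields the key identity of this section.

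\begin{proposition}\label{wronsk}
For all $s\in\C$,
\begin{equation}\label{FE}
q_1(s)q_0(-s)+q_0(s)q_1(-s)=\sqrt{2\pi}\,(\zeta r;r)_\infty\,e^{s^2/2}\,,
\end{equation}
and consequently
\begin{equation}\label{FE2}
\Delta(s)q_0(-s)+\Delta(-s)q_0(s)=\sqrt{2\pi}\,(\zeta;r)_\infty\,e^{s^2/2}\,.
\end{equation}
\end{proposition}

\begin{proof}
By analyticity it is enough to consider real $s$. Let
\[
\mathcal W_n=\frac{c_1\cdots c_n}{n!}\bigl[q_{n+1}(s)q_n(-s)+q_n(s)q_{n+1}(-s)\bigr]\,.
\]
For $n\ge1$, multiply \eqref{rec} by $q_n(-s)$ and add the same relation with $s$ and $-s$ exchanged. This gives $\mathcal W_n=\mathcal W_{n-1}$.

The functions $q_n^0(s)=\int_0^\infty y^ne^{-h_s(y)}\,dy$ satisfy \eqref{rec} with $c_n$ and $\Delta$ replaced by $1$, as an integration by parts shows. The corresponding quantity is therefore
\[
\mathcal W_n^0=\mathcal W_0^0=q_0^0(s)+q_0^0(-s)=\sqrt{2\pi}\,e^{s^2/2}\,.
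\]
The probability measures $y^ne^{-h_s(y)}dy/q_n^0(s)$ leave every compact set as $n\to\infty$, so that \eqref{bound} gives $q_n(\pm s)/q_n^0(\pm s)\to1$. As the $q_n^0(\pm s)$ are positive, $\mathcal W_n/\mathcal W_n^0$ converges to $\prod_{n\ge1}c_n$. This proves \eqref{FE}. Multiplying by $c_0$ and using $c_0q_1=\Delta-sq_0$ gives \eqref{FE2}.
\end{proof}

Formulas \eqref{KM0} and \eqref{KM1} below play the part of the Karlin--McGregor representation~\cite{KM}, for a process which is not reversible. Deriving a spectral density from a Wronskian is a standard device for orthogonal polynomials; compare Askey and Wimp~\cite{AW}, whose associated Hermite recurrence is the limit of \eqref{rec} for $\zeta=1$ and $r\to0$.

\begin{theorem}\label{main}
For $0<\zeta\le1$ and $s>0$, one has $s\widehat m_0(s)+(1-\zeta)\widehat m_1(s)=1$ and
\begin{equation}\label{CF}
\frac{\widehat m_1(s)}{\widehat m_0(s)}
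=\cfrac{1}{s+\cfrac{2(1-\zeta r)}{s+\cfrac{3(1-\zeta r^2)}{s+\cdots}}}\ .
\end{equation}
If $\zeta<1$, then $\Delta$ has no zero on $\{\Re s\ge0\}$ and, for $t\ge0$,
\begin{equation}\label{KM0}
\P(\tau>t)=\frac{(\zeta;r)_\infty}{\sqrt{2\pi}}\int_\R\cos(\omega t)\,\frac{e^{-\omega^2/2}}{|\Delta(i\omega)|^2}\,d\omega\,.
\end{equation}
If $\zeta=1$, then the only zero of $\Delta$ on $\{\Re s\ge0\}$ is a simple one at $0$ and, for $t\ge0$,
\begin{equation}\label{KM1}
\E_0[V(t)]=\frac{(r;r)_\infty}{\sqrt{2\pi}}\int_\R\omega\sin(\omega t)\,\frac{e^{-\omega^2/2}}{|\Delta(i\omega)|^2}\,d\omega\,.
\end{equation}
\end{theorem}

\begin{proof}
The first relation is \eqref{rec} for $n=0$. For $n\ge1$, the positive numbers $\Theta_n=\widehat m_n(s)/\widehat m_{n-1}(s)$ satisfy $\Theta_n=n/(s+c_n\Theta_{n+1})$. Hence $\Theta_1$ lies between any two consecutive convergents of \eqref{CF}. By the Seidel--Stern criterion, a continued fraction with partial denominators $s>0$ and partial numerators $b_n>0$ converges if $\sum b_n^{-1/2}=\infty$. Here $b_n\le n$, which proves \eqref{CF}.

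Let $\zeta<1$. Since $\Delta(-i\omega)$ is the conjugate of $\Delta(i\omega)$, Relation~\eqref{FE2} shows that $\Delta(i\omega)\ne0$. By Proposition~\ref{resolv} and \eqref{RL}, the function $F=q_0/\Delta$ is holomorphic and bounded on $\{\Re s\ge0\}$. Its real part is thus the Poisson integral of its boundary values:
\begin{equation}\label{poisson}
F(s)=\frac1\pi\int_\R\frac{s}{s^2+\omega^2}\,\Re F(i\omega)\,d\omega\,,\qquad s>0\,.
\end{equation}
By \eqref{FE2},
\[
2\Re F(i\omega)=\sqrt{2\pi}\,(\zeta;r)_\infty\,e^{-\omega^2/2}/|\Delta(i\omega)|^2\,.
\]
As $F=\widehat m_0$, the two sides of \eqref{KM0} are continuous functions with the same Laplace transform, and they are equal.

Let $\zeta=1$, so that $\Delta(s)=sq_0(s)$. By \eqref{FE}, $q_0$ does not vanish on the imaginary axis, which gives the assertion on zeros. The function $F=q_1/q_0$ is holomorphic on $\{\Re s\ge0\}$. It is bounded there, since $F=(q_0-c_1q_2)/\Delta$ by \eqref{rec}. Hence \eqref{poisson} holds again, and now \eqref{FE} gives
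\[
2\Re F(i\omega)=\sqrt{2\pi}\,(r;r)_\infty\,\omega^2e^{-\omega^2/2}/|\Delta(i\omega)|^2\,.
\]
As $F(s)=s\widehat m_1(s)$, Formula~\eqref{KM1} follows in the same way.
\end{proof}

\subsection{Exact rates of convergence}

For $\zeta=1$, the stationary law of $V$, see~\cite{DGR}, is denoted by $\pi^V$.

\begin{theorem}\label{rates}
The function $\Delta$ has infinitely many zeros, and
\[
\gamma=\min\{-\Re s:\ \Delta(s)=0,\ s\ne0\}
\]
is well defined and positive. If $\zeta<1$, then $\limsup_{t\to\infty}t^{-1}\log\P(\tau>t)=-\gamma$. If $\zeta=1$, then $m_1(t)=\E_0[V(t)]$ has a limit $m_1(\infty)$, and
\[
\lim_{t\to\infty}\frac1t\log\sup_{w\ge0}\bigl\|P_t(w,\cdot)-\pi^V\bigr\|_{\mathrm{TV}}
=\limsup_{t\to\infty}\frac1t\log|m_1(t)-m_1(\infty)|=-\gamma\,.
\]
\end{theorem}

Thus the mean window of a new connection already exhibits the slowest mode of the process.

\begin{proof}
\emph{Zeros.} In \eqref{Delta} the intervals $[rx_i,x_i]$ are disjoint, with total length $\ell$. The integral of $y$ over their union is $I=\sum(1-r^2)x_i^2/2$, and $I\ge\ell^2/2$. Hence $|s|\ell-I/2\le|s|^2$, and
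\[
|\Delta(s)|\le e^{|s|^2}\exp\Bigl(\int_0^\infty xe^{-(1-r^2)x^2/4}\,dx\Bigr)\,.
\]
If $\Delta$ had finitely many zeros, it would by the Hadamard Theorem be a polynomial times the exponential of a polynomial, and \eqref{RL} would force $\Delta\equiv1$. But $1-\Delta(s)\sim\zeta\int_0^\infty v_s>0$ as $s\to+\infty$. The assertion on $\gamma$ now follows from \eqref{RL} and Theorem~\ref{main}.

\emph{The functions $m_0$ and $m_1$.} For $\zeta<1$, the density in \eqref{KM0} is a multiple of $e^{-\omega^2/2}/(\Delta(i\omega)\Delta(-i\omega))$. It is holomorphic for $|\operatorname{Im}\omega|<\gamma$, with Gaussian decay by \eqref{RL}. Shifting the line of integration gives $m_0(t)=O(e^{-\sigma t})$ for all $\sigma<\gamma$. Such a bound cannot hold for any $\sigma>\gamma$, because by \eqref{FE2} every zero of $\Delta$ is a pole of $\widehat m_0=q_0/\Delta$.

For $\zeta=1$ the same shift, in the derivative of \eqref{KM1}, gives $m_1'(t)=O(e^{-\sigma t})$ for all $\sigma<\gamma$. By \eqref{FE}, every zero of $q_0$ is a pole of $\widehat m_1(s)=q_1(s)/(sq_0(s))$, and one concludes likewise.

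\emph{Total variation.} Let $\zeta=1$. Let $P_t$ and $\Pi:f\mapsto\int f\,d\pi^V$ act on the space $\mathcal B$ of bounded complex Borel functions. By submultiplicativity, the limit in the statement exists and is the logarithm of the spectral radius of $P_1-\Pi$. If it were less than $-\gamma$, then for every continuous compactly supported $f$ the function $s\mapsto R_sf(0)$ would extend without a pole on $\{\Re s=-\gamma\}$. This contradicts \eqref{atzero}, since $\Delta_s(\cdot,\infty)$ never vanishes identically.

For the converse bound, it is first shown that $P_1$ has essential spectral radius $0$. The function $m(t)=\E_w[V(t)]$ satisfies $m'\le1-(1-r)m^2$, so that $\sup_w\E_w[V(1)]<\infty$. Given an integer $n\geq 1$, choose $M$ such that $\sup_w\P_w(V(1)>M)\le e^{-n^2/2}$. Starting from $w\le M$, there is no loss on $[0,n]$ with probability at most $e^{-n^2/2}$. On the event that there are exactly $j\ge1$ losses, their instants have a density bounded by $(M+n)^j$, and $V(n)$ is an affine function of the last one, with slope $r-1$. The law of $V(n)$ restricted to $\{N(n)\ge1\}$ is thus carried by $[0,M+n]$, with a density bounded by
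\[
\sum_{j\ge1}\frac{(M+n)^j\,n^{j-1}}{(1-r)\,(j-1)!}<\infty\,.
\]
Therefore $P_{n+1}=G+G'$, where $\|G'\|\le2e^{-n^2/2}$, $\|G\|\le1$, and $G$ factors through $L^2([0,M+n])$, hence is weakly compact.

The space $\mathcal B$ is isomorphic to $C(X)$ for some compact $X$, and on such a space the product of two weakly compact operators is compact, see~\cite[Section~VI.7]{DS}. Up to a compact operator, $(G+G')^j$ thus has norm at most $\|G'\|^j+j\|G'\|^{j-1}$. The essential spectral radius of $P_1$ is then at most $(2e^{-n^2/2})^{1/(n+1)}$ for all $n$, and it is $0$.

Consequently, any spectral value $\xi\ne0$ of $P_1-\Pi$ is an eigenvalue with a finite-dimensional eigenspace, on which $\Pi=0$. On this space $(P_t)$ is a measurable semigroup of invertible matrices, hence a matrix exponential. There are thus $f\ne0$ and $s$ such that $\Pi f=0$, $P_tf=e^{st}f$ for all $t$, and $e^s=\xi$. Then $\Re s\le0$ and $R_1f=f/(1-s)$. Relation~\eqref{first}, which is valid for bounded Borel functions, shows that $f$ is $C^1$ and that
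\[
f'(w)=(s+w)f(w)-wf(rw)\,.
\]
By \eqref{gensol}, $f(w)=f(0)e^{h_s(w)}\Delta_s(0,w)$. Since $f$ is bounded and non-zero, $\Delta(s)=0$. Moreover $s\ne0$, as otherwise $f$ would be constant by uniqueness, whereas $\Pi f=0$. Hence $|\xi|\le e^{-\gamma}$.
\end{proof}

\section{Equilibrium behavior of the network}\label{secEqui}

\subsection{Fixed-point equations}

The original units are restored. Assume that $a_k$, $\beta_k$, $\lambda_k$ and $\eta_k+\nu_k$ are positive. Let $Z_k(u)$ be the mean duration of a class $k$ session under the constant load $u$, and $Y_k(u)$ be the mean integral of its window. By \cite[Theorem~5.3]{GR10}, a stationary distribution of the nonlinear process is determined by its load vector, which solves
\begin{equation}\label{fp}
u_j=\sum_{k=1}^KA_{jk}p_k\,\frac{\lambda_k(u)Y_k(u)}{1+\lambda_k(u)Z_k(u)}\,,\qquad1\le j\le J\,.
\end{equation}

\begin{theorem}\label{fixed}
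Under these assumptions, if $\alpha_k=\delta_0$ for all $k$ then \eqref{fp} reads
\[
u_j=\sum_{k=1}^KA_{jk}p_k\,\frac{\lambda_k(u)\,\overline w_k(u)}{\lambda_k(u)+\eta_k(u)+\nu_k(u)\,\overline w_k(u)}\,,\qquad1\le j\le J\,,
\]
where $\overline w_k=Y_k/Z_k$ is the mean window of an ON user. Omitting $k$ and $u$,
\begin{align}
\overline w&=\cfrac{a}{\eta+\cfrac{2a(\nu+\beta(1-r))}{\eta+\cfrac{3a(\nu+\beta(1-r^2))}{\eta+\cdots}}}
&&\text{if }\eta>0\,,\label{w1}\\
\overline w&=\sqrt{\frac{2a}{\pi(\beta+\nu)}}\ \prod_{n\ge1}\frac{\nu+\beta(1-r^{2n})}{\nu+\beta(1-r^{2n-1})}
&&\text{if }\eta=0\,.\label{w2}
\end{align}
\end{theorem}

\begin{proof}
With the notation \eqref{units} and $s=\eta/\sqrt{a\kappa}$, one has $Z=\widehat m_0(s)/\sqrt{a\kappa}$ and $Y=\widehat m_1(s)/\kappa$. Theorem~\ref{main} gives $\eta Z+\nu Y=1$, by monotone convergence if $\eta=0$, and this yields the form of the equation. Formula~\eqref{w1} is \eqref{CF}.

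For $s=0$ and $w=\infty$, an induction shows that the $n$-fold integral in \eqref{Delta} equals
\[
\frac{r^{n(n-1)}}{(r^2;r^2)_n}\,e^{-(r^{-2n}-1)y^2/2}\,.
\]
Hence $\Delta(0)=(\zeta;r^2)_\infty$ by \eqref{euler}. If $\eta=0$ then $\zeta<1$, and \eqref{FE2} gives
\[
\widehat m_0(0)=\sqrt{\frac\pi2}\,\frac{(\zeta;r)_\infty}{\Delta(0)^2}=\sqrt{\frac\pi2}\,\frac{(\zeta r;r^2)_\infty}{(\zeta;r^2)_\infty}\,.
\]
Since $\overline w=1/(\nu Z)$, this is \eqref{w2}.
\end{proof}

\subsubsection*{Constant service rate}
For $\nu=0$, Formula~\eqref{w1} evaluates the resolvent term which was left implicit in~\cite{GR10}. Its successive convergents are alternately upper and lower bounds, rational in the parameters.

\subsubsection*{Linear service rate}
Formula~\eqref{w2} involves only the value $s=0$. This is the equilibrium situation treated in~\cite{BKM,BM}, and no novelty is claimed for it. As $\nu\to0$ it gives back the stationary mean of~\cite{DGR}, which provides a check on the constant in \eqref{FE2}.

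\subsubsection*{Other initial windows}
For a general $\alpha_k$ with a finite mean, $Z_k$ and $Y_k$ are obtained by integrating \eqref{eqres}, letting $s$ decrease to $0$ if $\eta_k=0$. By Corollary~\ref{cm}, lowering the Laplace transform of $\alpha_k$ cannot increase $Z_k$. It cannot decrease $Y_k$ either, by the relation $\eta_kZ_k+\nu_kY_k=1$ if $\nu_k>0$, and by the last inequality of that corollary if $\nu_k=0$. By the Jensen inequality, for a given load and a given mean initial window, the throughput of the class is therefore largest when the initial window is deterministic.

\subsection{Convergence to equilibrium with balking}

Users who balk at a congested network create a feedback with a time lag, since a new session needs time to build up its window. One could fear that a steep enough reaction sustains oscillations. For one class of file transfers, the positivity of the density in \eqref{KM0} rules this out.

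\begin{theorem}
Let $J=K=1$, $A_{11}=1$, $\alpha=\delta_0$ and $\eta=0$. Let $a$, $\beta$ and $\nu$ be positive constants, and $\lambda$ be positive, non-increasing, Lipschitz and $C^1$. Then the nonlinear process has a unique stationary distribution. If $\E[\exp(\varepsilon W(0)^2)]<\infty$ for some $\varepsilon>0$, the law of $W(t)$ converges to it in total variation.
\end{theorem}

\begin{proof}
The process exists and is unique by \cite[Theorem~3.2]{GR10}. Here $Z=\E[\tau]<\infty$ and $Y=1/\nu$ are constants. The right-hand side of \eqref{fp} is continuous and non-increasing in $u$, so that this equation has exactly one solution.

Let $y(t)=\P(W(t)\ge0)$ and $u(t)=\E[W(t)^+]$, and let $\Lambda=\lambda(u)(1-y)$ be the rate at which sessions are opened. The second moment $M(t)=\E[(W(t)^+)^2]$ satisfies $M'\le2aM^{1/2}-\nu M^{3/2}$, hence is bounded. Moreover
\[
u'=ay-(\nu+\beta(1-r))M\,,\qquad y'=p(u,y):=\lambda(u)(1-y)-\nu u\,.
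\]
Thus $u$, $y$, $y'$ and $\Lambda$ are bounded $C^1$ functions with bounded derivatives.

Let $S(t)=\P(\tau>t)$, and let $y_0(t)$ be the probability that a session in progress at time $0$ still lasts at time $t$; it decreases to $0$. With $*$ denoting convolution on $\R_+$,
\begin{equation}\label{volt}
y=y_0+S*\Lambda\,,\qquad y'=y_0'+\Lambda(0)S+S*\Lambda'\,.
\end{equation}
By \eqref{KM0}, $S(t)=\int\cos(\omega t)\rho(\omega)\,d\omega$ for an integrable function $\rho\ge0$. Hence
\[
\int_0^T\Lambda'\,(S*\Lambda')\,dt=\frac12\int_\R\biggl|\int_0^Te^{i\omega t}\Lambda'(t)\,dt\biggr|^2\rho(\omega)\,d\omega\ge0\,.
\]
As $y_0'$ and $S$ are integrable, $\int_0^T\Lambda'y'\,dt$ is bounded below. Since $\Lambda'=y''+\nu u'$ and $y'$ is bounded, it follows that
\begin{equation}\label{lower}
\inf_{T\ge0}\int_0^Tu'y'\,dt>-\infty\,.
\end{equation}

For $0\le y\le1$, the function $p(\cdot,y)$ is non-negative at $0$ and has slope at most $-\nu$. It has a unique zero $\chi(y)$, which is a decreasing $C^1$ function of $y$. Let $Q(u,y)=\int_{\chi(y)}^up(v,y)\,dv$, and let $\lambda_0>0$ be the minimum of $\lambda$ on a compact interval containing all the values of $u(t)$ and of $\chi$. Then
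\[
\frac d{dt}Q(u,y)=u'y'-p(u,y)\int_{\chi(y)}^u\lambda(v)\,dv\ \ge\ u'y'+\nu\lambda_0\,(u-\chi(y))^2\,.
\]
As $Q(u,y)$ is bounded, \eqref{lower} shows that $u-\chi(y)$ is square integrable. Being Lipschitz, it tends to $0$. Hence $y'\to0$ and $\Lambda-\nu\chi(y)\to0$.

In particular $y(t-s)-y(t)\to0$ for every fixed $s$, and dominated convergence in \eqref{volt} gives $y-\nu Z\chi(y)\to0$. This expression is continuous and strictly increasing in $y$, so that $y(t)$ converges to its zero $y_\infty$. Then $u(t)\to u_\infty=\chi(y_\infty)$, which solves \eqref{fp}, and $\Lambda(t)\to\nu u_\infty$.

Finally, on $\R_+$ the law of $W(t)$ is the sum of a measure of mass $y_0(t)$ and of
\[
\int_0^t\Lambda(t-s)\,\P_0(V(s)\in\cdot\,,\ \tau>s)\,ds\,.
\]
It converges in total variation to $\nu u_\infty\int_0^\infty\P_0(V(s)\in\cdot\,,\ \tau>s)\,ds$. This is the restriction to $\R_+$ of the stationary law of a user under the constant load $u_\infty$, and its mean is $u_\infty$.
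\end{proof}

\subsection*{Future Work}
For $r=0$ reciprocity has a pathwise explanation, whereas for $r>0$ the proof given here is analytic. A coupling under which $N(T)=N^*(T)$, constructed from a single point process, would be of interest. The last theorem uses the scalar nature of the load in the definition of $Q$, and its extension to several classes and nodes remains to be studied.

\end{document}
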